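# Quantum and Classical Causal Identification with Uncalibrated Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing methods for identifying Markovian causal models from noisy, disturbing observations assume that the observing instruments are known exactly. We remove this assumption. The agent knows the causal graph, that the model is strictly positive, and that each locus has an informationally complete set of measure-and-prepare instruments. The instruments, mechanisms and dimensions are all unknown. The task is to predict every intervention that recombines the instruments' own effects and states. For quantum models with unitary common causes, we prove that this is always possible if and only if the graph contains no *knot*, a configuration that we define. The same criterion is exact for classical models with bijective common causes. For arbitrary functional common causes, which include Bayesian networks, it is necessary and a somewhat stronger condition is sufficient. Detecting knots is NP-complete. Finally, if the mechanisms at loci with parents are known to be linearly invertible, quantum models need no calibration on any graph, whereas classical models can still need it.

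**Keywords and phrases** causal inference, quantum causal models, instruments, self-calibration

## 1 Introduction

Causal identification aims to predict the results of interventions without performing them. Barrett, Friend and Kissinger [1], following earlier work on quantum identification [3], formulated this task uniformly for classical and quantum Markovian models. Their observations are measure-and-prepare instruments, which may be both noisy and disturbing. For the triangle $X\to Y\to Z$, $X\to Z$, they showed that any informationally complete sets of such instruments identify a strictly positive model.

Their protocol takes the exact effects and states of every instrument as input. The usual way to learn these is to feed known states into the instrument and measure what comes out. That requires the very control over the system that causal identification was meant to do without. It is therefore natural to ask what can be inferred from the outcome statistics alone.

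The difficulty is that an unknown state leaving a locus may correlate the children of that locus. Each observation thus acts as a hidden common cause, even though the model has none. We determine exactly which graphs allow these common causes to be accounted for in the quantum case (Theorem 8). The obstruction, a *knot*, has the triangle of [1] as its smallest instance, but it also occurs in triangle-free graphs. Graphs without knots include all layered networks. On such graphs we need no bound on dimensions and no genericity assumption beyond strict positivity. A second result (Theorem 10) covers every graph when the mechanisms are invertible. It uses the fact that a complete quantum instrument cannot observe anything perfectly without disturbance, and its classical analogue is false.

Several lines of work are close to ours. Pienaar [11] relates layered graphs to tomography with known instruments. Gate set tomography [6, 9] and its recent developments [2, 15] handle unknown devices, but use repeated operations or trusted gates. Here each instrument acts at most once per run, at a fixed position. Our induction and parity counterexample adapt ideas from the classical theory of c-components and hedges [14, 13]. Transferring linear relations through an informationally complete variable, as in Lemma 13, is an idea from inference with proxies [5, 7]. We know of no earlier graphical criterion for the problem studied here.

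## 2 Markovian models and instruments

We use the framework of [1] in concrete form. All systems are finite-dimensional. The *observables* of a quantum system are its Hermitian matrices, and those of a classical system are its real diagonal matrices. We regard states as linear functionals on observables, and write $\Phi^\dagger$ for the action of a process $\Phi$ on observables.

Let $G$ be a directed acyclic graph with vertex set $V$. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and $G[S]$ for the subgraph induced on $S$. *Sinks* and *sources* of $S$ are those of $G[S]$.

▶ **Definition 1.** A *Markovian model* on $G$ assigns a system $H_v$ to each vertex, or *locus*, and a system $H_e$ to each edge. It also assigns to each locus two channels
$$x_v:\bigotimes_{e\text{ into }v}H_e\to H_v,\qquad A_v:H_v\to\bigotimes_{e\text{ out of }v}H_e,$$
called the *mechanism* and the *common-cause map*. Instruments at $v$ act between $x_v$ and $A_v$. The model is *strictly positive* if each $x_v$ has full Choi rank (classically, positive entries).

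We consider three classes of models.

- In $(\mathbf{CPM},\mathbf{Unitary}_\bullet)$-valued models, which we call *quantum*, each $A_v$ is a unitary followed by discarding a tensor factor.
- In $(\mathbf{Mat}[\mathbb R_+],\mathbf{Bij}_\bullet)$-valued models, the systems are classical and each $A_v$ is a bijection followed by discarding a factor.
- In $(\mathbf{Mat}[\mathbb R_+],\mathbf{Func}_\bullet)$-valued models, which we call *functional*, each $A_v$ is any function. This class contains the previous one, and also contains Bayesian networks.

Models in the first two classes are called *splitting*.

▶ **Definition 2.** A *scenario* is a strictly positive model together with a finite complete set of $\circ$-separable instruments at each locus. Explicitly, locus $v$ has a finite label set $I_v$, partitioned into instruments. Label $i$ names a branch $g_{v,i}\circ f_{v,i}$, where $f_{v,i}$ is a nonzero effect and $g_{v,i}$ is a normalized state. The effects of each instrument sum to $1$. *Completeness* means that the $f_{v,i}$ span the observables of $H_v$ and the $g_{v,i}$ span their dual.

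An *accessible regime* places one of these instruments, or the identity, at each locus. The *data* of the scenario are the joint outcome probabilities in all accessible regimes.

## 3 The uncalibrated identification problem

An agent who has not calibrated the instruments can refer to states and effects only by their labels. Interventions must be described in the same terms.

▶ **Definition 3.** A *rerouted instrument* at $v$ has branches $\{g_{v,r(i)}\circ f_{v,i}\}_{i\in J}$, where $J\subseteq I_v$ is one of the instruments and $r:J\to I_v$ is any function. A *rerouting regime* places a rerouted instrument or the identity at each locus.

A constant $r$ gives a surgical intervention, which prepares a chosen state whatever the input was. By completeness, the maps $g_{v,j}\circ f_{v,i}$ span all processes at $v$. The probabilities of rerouting regimes therefore include all matrix elements of the data-generating process, in the coordinates that the apparatus supplies. They are the uncalibrated counterpart of the target $F(c_G)$ in [1].

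▶ **Definition 4.** A class of models on $G$ is *identifiable without calibration* if any two scenarios with models in that class, the same partitioned label sets and the same data give the same probabilities in every rerouting regime.

The two scenarios may differ in their dimensions, mechanisms, common-cause maps, effects and states.

## 4 Knots and identification

▶ **Definition 5.** Let $S,K\subseteq V$. Two vertices of $S$ are *linked through $K$* if they have a common parent in $K$. The set $S$ is *connected through $K$* if these links make it a connected graph.

Suppose $G[S]$ has at least one edge, and let $U(S)$ be the set of vertices of $G$ that are parents of every sink of $S$. Then $S$ is

- a *knot* if it is connected through $S\cup U(S)$;
- a *weak knot* if it is connected through $S\cup\mathrm{pa}(w)$ for every sink $w$ of $S$.

Every knot is a weak knot.

▶ **Example 6.** In the triangle $X\to Y\to Z$, $X\to Z$, the set $\{Y,Z\}$ is a knot. Subdividing the edge $Y\to Z$ by a further locus leaves no weak knot. The graph
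$$u\to p,s,w\qquad u'\to t,w\qquad p\to t,a\qquad t\to s\to a\to w$$
has no triangle, but $\{p,t,s,a,w\}$ is a knot, connected through $u$, $u'$ and $p$.

An edge $u\to w$ is a *shortcut* if there is also a longer directed path from $u$ to $w$.

▶ **Proposition 7.** *If $S$ is a weak knot, there is a shortcut $u\to w$ such that $w$ is a sink of $S$ and has a parent in $S$. In particular, graphs without shortcuts have no weak knots.*

**Proof.** Choose a source $a$ of $S$ that is not a sink, and a sink $w$ reachable from $a$ in $G[S]$. The vertex $a$ is linked to another vertex through some parent $u\in S\cup\mathrm{pa}(w)$. Since $a$ is a source, $u\in\mathrm{pa}(w)$. ◀

▶ **Theorem 8.** *Let $G$ be any finite directed acyclic graph.*

1. *If $G$ has no knot, both classes of splitting models on $G$ are identifiable without calibration.*
2. *If $G$ has no weak knot, functional models on $G$ are identifiable without calibration.*
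3. *If $G$ has a knot, none of the three classes is. Each contains two scenarios with the same data that disagree about a surgical intervention at a single locus.*

*In particular, quantum Markovian models on $G$ are identifiable without calibration if and only if $G$ has no knot.*

Parts 1 and 2 are proved in Appendix A, and part 3 in Appendix B.

▶ **Proposition 9.** *Deciding whether a directed acyclic graph has a knot is NP-complete.*

**Proof.** A proposed knot can be checked in polynomial time. We reduce from Set Splitting, which is NP-complete [4]. An instance consists of sets $C_1,\dots,C_m\subseteq\{1,\dots,n\}$, with $m\ge2$, and asks for a set $B$ such that both $B$ and its complement meet every $C_k$.

Take vertices $u_0,\dots,u_n$, $w_1,\dots,w_n$, and $p_k,t_k,z_k$ for $k$ modulo $m$. The edges are
$$u_a\to w_b\ (a\ne b),\qquad u_a\to p_k\ (a\in C_k),\qquad z_k\to w_b\ (b\in C_k),$$
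$$u_0\to t_k,\qquad p_k\to t_k,\qquad p_k\to z_k,\qquad t_k\to z_{k+1}.$$

Given a solution $B$, let $S$ consist of all $p_k,t_k,z_k$ and the $w_b$ with $b\in B$. Its sinks are these $w_b$, so $U(S)$ contains every $u_a$ with $a\notin B$, including $u_0$. Each $p_k$ and $t_k$ is then linked to the sinks, and $z_k$ is linked to $t_k$. So $S$ is a knot.

Conversely, let $S$ be a knot. It contains no $u_a$, since these have no parents. All shortcuts end at some $w_b$. By Proposition 7, some $w_b$ is a sink of $S$ and some $z_k$ lies in $S$. In particular no $p_k$ lies in $U(S)$.

Whenever $z_k\in S$, its only possible link is to $t_k$ through $p_k$, so $p_k,t_k\in S$. Linking $p_k$ requires $u_a\in U(S)$ for some $a\in C_k$. Then $w_a\notin S$, and neither $t_k$ nor $z_k$ is a sink. Hence $z_{k+1}\in S$, and $w_b\in S$ for some $b\in C_k$. Repeating this around the cycle shows that $B=\{b:w_b\in S\}$ is a solution. ◀

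## 5 Disturbance and invertible mechanisms

Theorem 8 makes no assumption about the linear rank of the mechanisms. Call a model *invertible* if $x_v$ is a bijective linear map for every $v$ that has a parent. The inverse need not be a channel. When input and output dimensions match, as in a circuit of noisy gates, almost every model is invertible.

▶ **Theorem 10.** *On every finite directed acyclic graph, the class of invertible quantum models is identifiable without calibration.*

The proof is in Appendix C. The corresponding classical statement fails because an observation can be perfect.

▶ **Example 11.** On the triangle, let $X$ consist of two signs $\alpha,\beta\in\{\pm1\}$, sent to $Y$ and $Z$ respectively. Let $Y$ take the value $y=\pm1$ with probability $E_y=(1+y\alpha/2)/2$, and observe it perfectly and passively. Let $Z$ receive $(y,\beta)$ through a strictly positive invertible channel, and give it any complete instrument.

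Let $T$ be the linear involution on observables of $X$ that fixes $E_\pm$ and sends $E_y\beta$ to $yE_y\beta$. At $X$, choose the distribution $\gamma_0$ and the instrument's states close to uniform, and its effects close to constants. A second scenario is obtained as follows:

- replace each effect $f$ at $X$ by $Tf$;
- replace each state $\gamma$ at $X$, including $\gamma_0$, by $\gamma\circ T$;
- precede the mechanism of $Z$ by $(y,\beta)\mapsto(y,y\beta)$.

The two sign changes cancel when $Y$ is observed. The identity at $Y$ is the sum of its two branches, so all the data agree. Under the intervention $y=+1$, however, the second sign entering the channel of $Z$ has mean $\gamma_0(\beta)$ in the first scenario and $\gamma_0(\alpha\beta)/2$ in the second. We can choose $\gamma_0$ to make these differ.

## 6 Conclusion

For strictly positive quantum Markovian models with complete measure-and-prepare instruments, the need for calibration is decided by the graph: it arises exactly when the graph has a knot. Restricting to invertible mechanisms removes the need on every graph, which is not true classically.

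For functional classical models, we have not settled the graphs that contain a weak knot but no knot. Our criterion also concerns the whole data-generating process. Which individual causal effects remain identifiable in the presence of a knot is a further question.

## References

1. J. Barrett, I. Friend and A. Kissinger. Quantum and classical Markovian graphical causal models and their identification. *CSL 2025*, LIPIcs 326, article 48.
2. C.-T. Chu, S. Lee, H. Zheng, S. Chen, B. Pokharel, A. Seif and L. Jiang. Learning midcircuit measurement backaction from three repeated measurements. arXiv:2606.00433, 2026.
3. I. Friend and A. Kissinger. Identification of causal influences in quantum processes. *EPTCS* 394:101–115, 2023.
4. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
5. M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika* 101(2), 2014.
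6. S. T. Merkel et al. Self-consistent quantum process tomography. *Phys. Rev. A* 87:062119, 2013.
7. W. Miao, Z. Geng and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105(4), 2018.
8. A. Molnar, Y. Ge, N. Schuch and J. I. Cirac. A generalization of the injectivity condition for projected entangled pair states. *J. Math. Phys.* 59:021902, 2018.
9. E. Nielsen et al. Gate set tomography. *Quantum* 5:557, 2021.
10. J. Opršal. A relational description of higher commutators in Mal'cev varieties. *Algebra Universalis* 76, 2016.
11. J. Pienaar. A time-reversible quantum causal model. arXiv:1902.00129, 2019.
12. M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.
13. I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
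14. J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
15. Z. Xu, G. Liu and S. Chen. SPAM-robust learnability of quantum dynamics. arXiv:2611.05561, 2026.

## A Identifiability proofs

Throughout, primes refer to the second of two scenarios with the same labels. We write $I_S=\prod_{v\in S}I_v$.

### A.1 Tables and linear relations

Put $E_{v,i}=x_v^\dagger(f_{v,i})$, an observable on the edges into $v$. Strict positivity makes it positive definite, and its sum over one instrument is $1$. Put $\gamma_{v,j}=A_v(g_{v,j})$, a state on the edges out of $v$, and let $W_v$ be the span of these states. A *product state* at $v$ is a tensor product of states on the individual edges out of $v$.

For $S\subseteq V$, labels $i\in I_S$ and functionals $\sigma=(\sigma_u)_{u\in V}$ on the outgoing edges, define
$$Q_S(i,\sigma)=\Big(\bigotimes_{u\in V}\sigma_u\Big)\Big(\bigotimes_{v\in S}E_{v,i_v}\Big),$$
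with the observable $1$ on all remaining edges. We write $Q_S(i,j)$ when $\sigma_u=\gamma_{u,j_u}$, and call this function of labels the *table* of $S$. Its *diagonal* consists of the entries with $j_v=i_v$ for all $v\in S$.

The diagonal of $Q_V$ is part of the data. The whole of $Q_V$ gives the probabilities of the rerouting regimes that use no identity.

We use three elementary facts.

**(F1)** $W_v$ is spanned by the product states that it contains. In a splitting model, $A_v$ is surjective, so $W_v$ is the space of all functionals on the outgoing edges. In a functional model, take the images of the point distributions.

**(F2)** Summing $i_v$ over one instrument turns $Q_S$ into $Q_{S\setminus v}$. The table $Q_S$ depends on $j_u$ only if $u$ has a child in $S$.

**(F3)** Let $S=S_1\sqcup S_2$. Suppose $\sigma_u$ is a state whenever $u$ has a child in $S_2$, and a product state whenever $u$ has children in both parts. Then
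$$Q_S(i,\sigma)=\kappa\,Q_{S_1}(i,\sigma),$$
where $\kappa>0$ depends only on $i_{S_2}$ and the states at the parents of $S_2$. Indeed, the edges into $S_2$ are in a state uncorrelated with the edges into $S_1$, and $\kappa$ is the expectation of a positive definite observable in that state.

For $U\subseteq V$, split $j$ as $(k,l)\in I_{V\setminus U}\times I_U$. A *$U$-relation* of $Q_S$ is a family of real coefficients $c(i,k)$ such that
$$\sum_{i,k}c(i,k)\,Q_S(i,k,l)=0\quad\text{for every }l.$$

▶ **Lemma 12.** *Let $S=S_1\sqcup S_2$. Suppose no vertex of $U$ has a child in $S_2$, and no vertex of $S$ has children in both parts. Fix $i\in I_S$ and $k\in I_{V\setminus U}$. There are coefficients, independent of $l$, such that*
$$Q_{S_1}(i,k,l)=\sum_{\tilde k}c_{\tilde k}\,Q_S(i,\tilde k,l),\tag{1}$$
$$Q_S(i,k,l)=\sum_{\tilde k}d_{\tilde k}\,Q_{S_1}(i,\tilde k,l),\tag{2}$$
*where $\tilde k$ ranges over the labelings that agree with $k$ on $S\setminus U$.*

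**Proof.** Let $P=V\setminus(S\cup U)$. Replace the states at $P$ by product states $\pi_p\in W_p$. By (F3), $Q_S$ and $Q_{S_1}$ then differ by a positive factor independent of $l$. By (F1), each $\gamma_{p,j}$ is a linear combination of such product states, and each such product state is a linear combination of the $\gamma_{p,j}$. Making these two expansions in turn gives both equations. ◀

By (F2), equations (1) and (2) are $U$-relations of $Q_S$ in which $i_{S_1}$ takes a single value. Their coefficients depend on the unknown scenario. The next two lemmas show when they also hold in a second scenario.

### A.2 Transferring relations

▶ **Lemma 13.** *Let $w\in S$ and $\mathrm{pa}(w)\subseteq U$. If $Q_{S\setminus w}=Q'_{S\setminus w}$, then every $U$-relation of $Q_S$ involving a single value of $i_w$ is a $U$-relation of $Q'_S$.*

**Proof.** By (F1), a $U$-relation can be tested on product states $\pi_u\in W_u$, for $u\in U$, in place of the labels $l$. On these states, (F3) gives $Q_S=\kappa\,Q_{S\setminus w}$, where $\kappa>0$ depends only on $i_w$ and $\pi$. So the relations in question are exactly the $U$-relations of $Q_{S\setminus w}$. The same is true in the second scenario. ◀

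The following lemma is the main step. It allows $U$ to be the intersection of several parent sets. Related local changes of basis arise for tensor networks in [8], and the elimination at the end of the proof follows the construction of cube terms from a Mal'cev operation [10].

▶ **Lemma 14.** *Let both scenarios be splitting. Let $R\subseteq S$ with $|R|\ge2$, and put $U=\bigcap_{w\in R}\mathrm{pa}(w)$. If $Q_{S\setminus w}=Q'_{S\setminus w}$ for every $w\in R$, then $Q_S$ and $Q'_S$ have the same $U$-relations.*

**Proof.** Put $P=V\setminus U$. By the *support* of a space of tensors on one factor, we mean the span of their contractions with functionals on all the other factors.

*Step 1: describing the relations.* For $v\in S$, let $\mathcal S_v$ be the space of families $(\varphi(E_{v,i}))_{i\in I_v}$, where $\varphi$ ranges over all functionals on the edges from $U$ to $v$. Its elements are tensors with one factor $\mathbb R^{I_v}$ and one factor for each edge from $P$ to $v$. Let $L_{pv}$ be the support of $\mathcal S_v$ on the edge $p\to v$, and put $L_{pv}=\mathbb R$ if there is no such edge. Summing over an instrument shows that $1\in L_{pv}$.

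For $B\subseteq S$ put
$$L_{pB}=\bigotimes_{v\in B}L_{pv},\qquad \mathcal S_B=\bigotimes_{v\in B}\mathcal S_v\ \subseteq\ \mathbb R^{I_B}\otimes\bigotimes_{p\in P}L_{pB}.$$
We regard $L_{pB}$ as a subspace of $L_{pS}$ by tensoring with $1$. The support of $\mathcal S_B$ at $p$ is all of $L_{pB}$.

Since the model is splitting, the map
$$\mu_p:L_{pS}\to\mathbb R^{I_p},\qquad y\mapsto(\gamma_{p,j}(y))_j$$
is injective. For the same reason, the states at $U$ span all functionals on the edges leaving $U$. Therefore
$$\operatorname{span}_{l}\,Q_B(\cdot,\cdot,l)=\Big(\mathrm{id}\otimes\bigotimes_{p\in P}\mu_p\Big)\mathcal S_B.\tag{3}$$
The $U$-relations of $Q_S$ form the annihilator of this space for $B=S$. By hypothesis and (F2), the space (3) is the same in both scenarios whenever $R\not\subseteq B$. We must show that it is the same for $B=S$.

*Step 2: local isomorphisms.* Taking supports at $p$ in (3) gives $\mu_p(L_{pB})=\mu'_p(L'_{pB})$ whenever $R\not\subseteq B$. This extends to all $B$, since $L_{pB}$ depends only on $B\cap\mathrm{ch}(p)$, and no $p\in P$ is a parent of all of $R$. Hence $T_p=(\mu'_p)^{-1}\mu_p$ is an isomorphism $L_{pS}\to L'_{pS}$. The family $T=(T_p)$ has two properties:

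- each $T_p$ fixes $1$ and maps $L_{pB}$ onto $L'_{pB}$ for every $B$;
- $\bigotimes_pT_p$ maps $\mathcal S_B$ onto $\mathcal S'_B$ whenever $R\not\subseteq B$.

Call any family with these properties *admissible*. Call it *exact* if the second property holds for all $B$. We use the same words for families from the first scenario to itself. Both notions are preserved by composition and inversion. By (3), it suffices to prove that $T$ is exact.

*Step 3: elimination.* Given an admissible family $T$ and $w\in R$, define
$$D_p=T_p|_{L_{p,S\setminus w}}\otimes T_p|_{L_{pw}}.$$
This family has the first property. It maps $\mathcal S_B$ onto the tensor product of the images under $T$ of $\mathcal S_{B\setminus w}$ and $\mathcal S_{B\cap\{w\}}$. Neither index set contains $R$, because $|R|\ge2$. So $D$ is exact.

Now replace $T$ by $D^{-1}T$, an admissible family from the first scenario to itself. Its component at $p$ is the identity if $p\notin\mathrm{pa}(w)$, since then $D_p=T_p$. Its component at $p$ is also the identity if $T_p$ already was.

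Make this replacement once for each $w\in R$. Every $p\in P$ fails to be a parent of some $w\in R$, so the final family is the identity. The original $T$ is thus a composite of exact families, and is exact. ◀

### A.3 Recovering the table

▶ **Proposition 15.** *Under the hypotheses of part 1 or part 2 of Theorem 8, if $Q_S$ and $Q'_S$ agree on the diagonal, then $Q_S=Q'_S$.*

**Proof.** We use induction on $|S|$. If $G[S]$ has no edge, the tables do not depend on $j_S$ and there is nothing to prove.

Otherwise let $R$ be the set of sinks of $S$. For $w\in R$ the tables do not depend on $j_w$. Summing over $i_w$ therefore shows that $Q_{S\setminus w}$ and $Q'_{S\setminus w}$ agree on the diagonal. By induction they are equal.

For part 1, take $U=U(S)$. For part 2, take $U=\mathrm{pa}(w)$ for a sink $w$ witnessing that $S$ is not a weak knot. In either case $S$ is not connected through $S\cup U$. All children of $U$ in $S$ lie in one component, since the vertices of $U$ have a sink as a common child. Let $S_1$ be the component of that sink (in part 2, of $w$), and put $S_2=S\setminus S_1\neq\emptyset$.

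Lemma 12 applies to the first scenario. The resulting equations (1) and (2) hold in the second scenario with the same coefficients. This follows from Lemma 14 in part 1 when $|R|\geq2$, and from Lemma 13 in all other cases.

Any diagonal entry of $Q_{S_1}$ can be written as the left side of (1) with $j_S=i$, by choosing $i_{S_2}=j_{S_2}$. The right side then involves only diagonal entries of $Q_S$. So $Q_{S_1}$ and $Q'_{S_1}$ agree on the diagonal, and by induction they are equal. Equation (2) now gives $Q_S=Q'_S$. ◀

### A.4 Identity instruments

It remains to treat regimes that mix rerouted instruments with identities.

▶ **Lemma 16.** *Suppose $G$ has no knot. In a scenario from any of the three classes, place a linear map $\Delta$ at a locus $v$. Suppose the model returns $0$ for every choice of branches $g_{u,i}\circ f_{u,i}$ at the other loci. Then it returns $0$ for arbitrary linear maps at the other loci.*

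**Proof.** Fix a topological order, and let $S_0$ be the set of vertices after $v$. Write $D(i,\sigma)$ for the value when each $u\neq v$ applies the effect $f_{u,i_u}$ and sends $\sigma_u$ along its outgoing edges. By hypothesis, $D$ vanishes when $\sigma_u=\gamma_{u,i_u}$ for all $u$.

Treat the vertices $u$ before $v$ in order. Once the parents of $u$ send product states, $i_u$ enters $D$ only through a positive factor. The vanishing then holds for every $\sigma_u=\gamma_{u,j}$, whatever $i_u$ is. By linearity it holds for every product state in $W_u$.

We may therefore fix arbitrary product states $\pi_u\in W_u$ at all vertices before $v$. Let $h$ be the functional on the edges out of $v$ obtained by passing these states through $x_v$, $\Delta$ and $A_v$. Then $S=S_0$ has the following property:
$$Q_S(i,(\pi,h,\gamma_j))=0\quad\text{for all }j\in I_{S_0}\text{ with }j_S=i.\tag{4}$$

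Choose a minimal $S$ satisfying (4) with $\mathrm{ch}(v)\subseteq S\subseteq S_0$. A sink of $S$ outside $\mathrm{ch}(v)$ could be summed out, so every sink is a child of $v$.

Suppose $G[S]$ has an edge. Then $v\in U(S)$. Since $S$ is not a knot, the component $S_1$ of $\mathrm{ch}(v)$, under links through $S\cup U(S)$, is a proper subset of $S$. Expand the states at $S_0\setminus S$ in product states and apply (F3), as in the proof of (1). This shows that $S_1$ satisfies (4), contradicting minimality.

So $S=\mathrm{ch}(v)$ and $G[S]$ has no edge. The restriction $j_S=i$ in (4) is then immaterial. By (F3), $D(i,\sigma)=0$ for all $i$ whenever all the $\sigma_u\in W_u$ are product states. The claim follows from (F1) and completeness. ◀

**Proof of Theorem 8, parts 1 and 2.** Proposition 15 with $S=V$ gives $Q_V=Q'_V$. In the first scenario, completeness gives an expansion
$$\mathrm{id}_v=\sum_{i,j}c^v_{ij}\,g_{v,j}\circ f_{v,i}$$
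at each locus. In the second scenario put
$$\Delta_v=\mathrm{id}_v-\sum_{i,j}c^v_{ij}\,g'_{v,j}\circ f'_{v,i}.$$
The tables agree, and so do the data with the identity at $v$ alone. Hence $\Delta_v$ satisfies the hypothesis of Lemma 16.

In both scenarios, every identity can therefore be replaced by the same linear combination of labelled maps. Each probability in a rerouting regime is then the same linear combination of entries of the common table. ◀

## B Indistinguishable scenarios on a knot

We prove part 3 of Theorem 8 for quantum models. Restricting every space of observables and states below to diagonal matrices gives the classical construction. Its common-cause maps lie in $\mathbf{Bij}_\bullet$, and hence in $\mathbf{Func}_\bullet$.

Let $S$ be a knot with set of sinks $R$. Put $N=S\setminus R$ and $U=U(S)$. Choose a source $a$ of $S$ that lies in $N$. Its links must pass through $U$, so $U\ne\emptyset$.

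### B.1 An auxiliary graph

For each $u\in U$ introduce a parentless *twin* $\hat u$, with an edge to every child of $u$ in $S$. We work on the graph consisting of $G[S]$ and these twins.

A scenario on this graph gives one on $G$. Make $\hat u$ a tensor factor of the locus $u$, tensor together parallel edges, use product instruments, and put trivial systems elsewhere. This preserves strict positivity and completeness. Every accessible regime on $G$ comes from an accessible regime on the auxiliary graph.

Each edge from a twin $\hat u$ to a sink $w$ carries two qubits, whose Pauli $Z$ operators we call $b^+_{uw}$ and $b^-_{uw}$. Every other edge $e$ is called *signed*. It carries one qubit with a distinguished observable $s_e=\lambda_eZ_e$, where $\lambda_e>0$. Let $\iota_v$ and $o_v$ be the products of the $s_e$ over the signed edges entering and leaving $v$.

We choose the scales so that
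$$\|\iota_v\|=\tfrac14,\qquad\|o_v\|=2\qquad(v\in N).\tag{5}$$
To see that this is possible, give each vertex a head copy and a tail copy, and join the copies by the signed edges. Equation (5) constrains only the copies of vertices in $N$. Each constrained copy is connected to an unconstrained one. For a head copy, follow a chain of links towards a sink, stopping at the first twin or sink. A tail copy is adjacent to a head copy. So there is a spanning forest rooted at the unconstrained copies. Set $\lambda_e=1$ outside this forest, and solve (5) from the leaves towards the roots.

The monomials in distinct $s_e$ are linearly independent. We identify their span with the functions of formal signs $s_e\in\{\pm1\}$. A functional on this span becomes a real weight, possibly negative, on sign configurations. Composing the processes below then amounts to multiplying weights and summing over configurations.

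### B.2 The two scenarios

All common-cause maps simply pass tensor factors to the edges and discard the rest.

**Loci in $N$.** Let $H_v$ consist of the outgoing qubits and one discarded qubit with Pauli operator $Z_v$. Put $d=\dim H_v$. For $\chi=\pm1$ define
$$\tau^\chi=\frac{1+\chi(o_v/4+2Z_v)}{d},\qquad x_v(\rho)=\sum_\chi\operatorname{Tr}\Big(\frac{1+\chi\iota_v}{2}\rho\Big)\,\tau^\chi .$$
The operators $\tau^\chi$ are not positive. Nevertheless $x_v$ is a strictly positive channel: its Choi matrix is proportional to $1+\iota_v\otimes(o_v/4+2Z_v)$, and the second term has norm $5/8$. The weight of $\tau^\chi$ is the uniform distribution on the configurations with $o_v=\chi$.

Say that a functional has *type $\chi$* if its weight is supported on $o_v=\chi$. The two types are subspaces that together span all functionals. Type $\chi$ contains the positive definite state $(1+\chi o_v/4)/d$, so it is spanned by finitely many states.

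Say that an observable $f$ has *type $\chi$* if $\operatorname{Tr}(f\tau^{-\chi})=0$. These two distinct hyperplanes together span all observables. Type $\chi$ contains the positive definite effect $(1+\chi Z_v/2)/2$, which can be written as a finite sum of positive definite effects spanning the hyperplane.

Pair these effects with these states, type by type, subdividing effects or repeating states as necessary. The result is one complete instrument. For an effect of type $\chi$, the observable $x_v^\dagger(f)$ is a multiple of $1+\chi\iota_v$. Consequently:

> (∗) Each branch at $v$, and also the identity at $v$, gives nonzero weight only to configurations with $\iota_v=o_v$.

**Sinks.** For $w\in R$ let $H_w$ be a qubit with any complete instrument. Put
$$B_w=\sum_{z=\pm1}\frac{1+z\iota_w}{2}\otimes\bigotimes_{u\in U}b^z_{uw},\qquad x_w(\rho)=\frac{\operatorname{Tr}(\rho)\,1+\varepsilon\operatorname{Tr}(B_w\rho)\,Z}{2}.$$
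This is a strictly positive channel for small $\varepsilon>0$. The observables $E_{w,i}$ span the same space as $1$ and $B_w$.

**Twins.** Let $H_{\hat u}$ be the product of its outgoing edges. A *top monomial* at $\hat u$ is an observable $m\otimes\bigotimes_{w\in R}b^{z_w}_{uw}$, where $m$ is a monomial in its signed edges, possibly $1$.

Fix $u_0\in U$, and define a linear map $T_u$ on the observables of $\hat u$ as follows. It multiplies each top monomial by $o_{\hat u}$, using the formal rule $s_e^2=1$. If $u=u_0$, it also multiplies by $\prod_wz_w$. It fixes every Pauli string that is not proportional to a top monomial. Thus $T_u$ is an involution that fixes $1$ and preserves the trace.

In the first scenario, the mechanism at $\hat u$ prepares the state with expectation $\varepsilon$ on every top monomial and $0$ on all other nonidentity Pauli strings. Choose a complete instrument whose states include this one. Take all its states close to maximally mixed, and all its effects close to positive multiples of $1$.

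In the second scenario, replace each effect $f$ at $\hat u$ by $T_uf$. Replace each state $\gamma$ at $\hat u$, including that of the mechanism, by $\gamma\circ T_u$. For sufficiently small perturbations this is again a scenario. Nothing at the vertices of $S$ changes.

### B.3 Comparing the scenarios

Consider any outcome of an accessible regime. Each twin contributes the same scalar in both scenarios, because $T_u$ is an involution. It sends some state $\gamma$ in the first scenario and $\gamma\circ T_u$ in the second.

Expand the observable at each sink in terms of $1$ and $B_w$. In a term where some sink contributes $1$, no top monomial occurs, so the two values agree.

In the remaining term, expand each $B_w$ as a sum over $z_w$. This forces $z_w=\iota_w$. The second scenario multiplies the weight of each configuration by
$$\prod_{u\in U}o_{\hat u}\prod_{w\in R}\iota_w=\prod_{v\in N}\iota_vo_v.\tag{6}$$
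The equality holds because each signed edge has one head and one tail. By (∗), the factor (6) equals $1$ wherever the weight is nonzero. So the data agree.

Now intervene surgically at $a$, preparing one of its states of type $-1$. Observe the sinks, and use identities elsewhere. If $a\in U$, choose the label at the locus $a$ of $G$ so that its twin is prepared in the state of the twin's own mechanism.

The expectation of $\bigotimes_wB_w$ is the same linear combination of outcome probabilities in both scenarios. In the first, each twin gives weight $\varepsilon$ to the configuration in which all its signs are $+1$, for every choice of the $z_w$, and weight $0$ to all others. The loci in $N$ contribute normalized weights. The expectation is therefore $\varepsilon^{|U|}$.

In the second scenario the factor (6) reduces to $\iota_ao_a$. All edges into $a$ come from twins, so $\iota_a=1$, while the intervention sets $o_a=-1$. The expectation is $-\varepsilon^{|U|}$. The two scenarios disagree about this intervention. ◀

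## C Invertible quantum models

**Proof of Theorem 10.** The first step is the usual uniqueness argument for minimal linear realizations [12], which also underlies linear gate set tomography [9].

*Step 1: matching the cuts.* Order the loci topologically as $v_1,\dots,v_n$. Let $\mathcal C_k$ be the space of observables on the edges from $\{v_1,\dots,v_k\}$ to later vertices. At $v=v_k$ write
$$\mathcal C_{k-1}=\mathcal I\otimes\mathcal B,\qquad\mathcal C_k=\mathcal O\otimes\mathcal B,$$
where $\mathcal I$, $\mathcal O$ and $\mathcal B$ correspond to the edges entering, leaving and bypassing $v$. The map $g_j\circ f_i$ at $v$ acts from $\mathcal C_k$ to $\mathcal C_{k-1}$ as
$$M_{ij}(y\otimes b)=\gamma_j(y)\,E_i\otimes b.$$
The identity at $v$ acts as $\Lambda\otimes\mathrm{id}$, where $\Lambda=x_v^\dagger A_v^\dagger$.

Each sequence of observed outcomes at $v_1,\dots,v_k$ defines a functional on $\mathcal C_k$. These span the dual space, by forward induction: for a state $\varphi$ on $\mathcal I$,
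$$(\varphi\otimes\beta)M_{jj}=\varphi(E_j)\,\gamma_j\otimes\beta,\qquad\varphi(E_j)>0.$$
Each sequence of outcomes at the later loci defines an element of $\mathcal C_k$. These span $\mathcal C_k$, by backward induction: $M_{jj}$ has image $E_j\otimes\mathcal B$, and invertibility makes the $E_j$ span $\mathcal I$.

The pairing of the two families is part of the data. Hence there are isomorphisms $T_k:\mathcal C_k\to\mathcal C'_k$ matching both families, with $T_k1=1$. The data with a branch or an identity inserted at $v_k$ give
$$T_{k-1}M_{jj}=M'_{jj}T_k,\qquad T_{k-1}(\Lambda\otimes\mathrm{id})=(\Lambda'\otimes\mathrm{id})T_k.$$
It suffices to prove $T_{k-1}M_{ij}=M'_{ij}T_k$ for all $i,j$, since probabilities in rerouting regimes are composites of these maps.

*Step 2: the bypassing edges.* The kernel of $M_{jj}$ is $\ker\gamma_j\otimes\mathcal B$. So $T_k$ induces isomorphisms $\theta_j:\mathcal B\to\mathcal B'$, fixing $1$, with
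$$(\gamma'_j\otimes\mathrm{id})T_k=\theta_j(\gamma_j\otimes\mathrm{id}),\qquad T_{k-1}(E_j\otimes b)=E'_j\otimes\theta_jb.$$
The required equation follows if $\theta_j$ is independent of $j$. If $v$ has no parent, taking $b=1$ shows that $E_j$ and $E'_j$ are the same positive number, so $\theta_j=T_{k-1}$.

*Step 3: using disturbance.* Suppose $v$ has a parent. Fix $b\in\mathcal B$ and a functional $\beta$ on $\mathcal B'$, and put $t_j=\beta(\theta_jb)$. Contracting $T_{k-1}$ and $T_k$ with $b$ and $\beta$ gives maps $K:\mathcal I\to\mathcal I'$ and $J:\mathcal O\to\mathcal O'$ such that
$$KE_j=t_jE'_j,\qquad\gamma'_jJ=t_j\gamma_j,\qquad K\Lambda=\Lambda'J.$$

Repeat this construction with the scenarios exchanged, taking $b=1$ and $\beta$ a state. This gives maps in the other direction with all multipliers equal to $1$. Composing, we obtain endomorphisms in the first scenario, again called $K$ and $J$, with
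$$KE_j=t_jE_j,\qquad\gamma_jJ=t_j\gamma_j,\qquad K\Lambda=\Lambda J.$$

Suppose the $t_j$ are not all equal. Applying one polynomial to both $K$ and $J$, we may assume that they take exactly the values $0$ and $1$. Put $e=J1$, so that $\gamma_j(e)=t_j$. With $j$ ranging over one instrument,
$$x_v^\dagger A_v^\dagger e=K1=x_v^\dagger\Big(\sum_jt_jf_j\Big).$$
Since $x_v^\dagger$ is injective, $A_v^\dagger e=\sum_jt_jf_j$. The observable $A_v^\dagger e$ is unitarily equivalent to $e\otimes1$, so $0\le e\le1$.

Each state $\gamma_j$ gives $e$ the expectation $0$ or $1$. Its density matrix is therefore supported in an eigenspace of $e$, and commutes with $e$. These density matrices span a full matrix algebra, so $e$ is a scalar. This contradicts the fact that $\gamma_j(e)$ takes two values.

Thus $t_j$ is independent of $j$ for every $b$ and $\beta$, and so is $\theta_j$. ◀
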